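# Double Robustness of Survey Imputation Through Greedy Regression Trees and Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite population mean imputed by a CART tree or by Breiman's random forest is known to be mean square consistent when the regression function is additive. We show that these estimators are doubly robust, although they fit no response model. Their mean squared error, averaged over a range of depths, is bounded by the product of two additive approximation errors, one for the regression function and one for the nonresponse odds, plus a complexity term. The same bound holds for a single estimator whose depth is chosen by a simple rule. Additive odds therefore give consistency for every bounded regression function, including functions that no forest of the given depth can learn. We prove a matching lower bound, and show that the bound can fail at an individual depth. The known fixed-depth theorems follow under weaker conditions, with the bootstrap allowed and with any number of trees.

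**Key words:** CART; Double robustness; Imputation; Item nonresponse; Random forest; Rate of convergence.

## 1 Introduction

Regression trees (Breiman et al., 1984) and random forests (Breiman, 2001) choose their splits greedily from the observed outcomes. Consistency of their predictions has been proved for additive regression functions (Scornet et al., 2015; Klusowski and Tian, 2024) and under an impurity decrease condition (Chi et al., 2022).

Dagdoug, Goga and Haziza (2025), henceforth DGH, carried the additive theory over to imputed survey data. Consider trees of depth $K$, grown on subsamples of size $a$, with $p_0$ of the $p$ predictors examined at each split. Their Result 4.2 gives mean square consistency of the imputed mean if the regression function $m$ is bounded and additive, $K$ and the number of trees diverge, and

$$\frac{p}{p_0}\frac{\|m\|_{TV}^2}{K}\to0,\qquad \frac{2^K\log^2(a)\log(ap)}{a}\to0. \tag{1}$$

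Their Result 3.1 treats a single tree. Both proofs bound the error of the mean by the prediction error. Dagdoug and Haziza (2026) observe that cancellation among prediction errors cannot be guaranteed in general. They obtain double robustness by moving to a cross-fitted estimator that also fits a response model.

Some imputation methods are doubly robust without a response model. This is classical for linear regression (Kott, 1994; Robins et al., 2007), and Han and Ding (2026) develop it for least-squares sieves. Lin and Han (2022) prove it for bias-corrected imputation by linear smoothers, including honest forests. In these results, the fitted linear space or the smoothing weights approximate the inverse response probability. A CART partition is built to fit the outcome and need not do so.

We prove that greedy trees and forests are nevertheless doubly robust. The reason lies in the splits that CART examines and rejects. When the best available split gains little, the residuals are nearly orthogonal to every additive function, whether or not the tree fits well. The gains have a bounded sum, so they are small at most depths. This improves the theorems of DGH in three ways.

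1. Additivity may be assumed of the nonresponse odds instead of $m$.
2. When both are additive with bounded variation, the leading term of the mean squared error falls from $K^{-1}$ to $K^{-2}$. This order is optimal for trees of depth $K$.
3. At a fixed depth, both conditions in (1) can be weakened, the bootstrap is covered, and the number of trees is arbitrary.

The first two improvements need some freedom in the depth, and we show that this is unavoidable for the first.

The argument builds on three earlier ideas. The inequality linking split gains to total variation, and the resulting recursion for the training error, are due to Klusowski and Tian (2024). Kim et al. (2022) used near-orthogonality of residuals to a class of propensity odds to transfer means between populations. Błasiok et al. (2023) used a telescoping argument to show that exact loss minimizers over neural networks are multicalibrated at all but a few sizes. To our knowledge, no product bound was known for greedy tree imputation.

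Section 2 gives the assumptions. Sections 3 and 4 treat trees and forests. Section 5 contains lower bounds, Section 6 discusses the hyper-parameters, and Section 7 concludes. The proofs are in the Appendix.

## 2 The setup

Let $U=\{1,\dots,N\}$ be a population with mean $\mu=N^{-1}\sum_{k\in U}y_k$. Unit $k$ has predictors $\mathbf x_k\in\mathbb R^p$, a sample indicator $I_k$ and a response indicator $r_k$. The inclusion probabilities are $\pi_k$ and $\pi_{k\ell}$. The sample $S$ consists of the respondents $S_r$, of size $n_r$, and the nonrespondents $S_m$. Imputing with a function $f$ gives

$$\widehat\mu_f=\frac1N\Big(\sum_{k\in S_r}\frac{y_k}{\pi_k}+\sum_{k\in S_m}\frac{f(\mathbf x_k)}{\pi_k}\Big). \tag{2}$$

We take $f=0$ if there are no respondents, and write $\mathrm{MSE}(\widehat\mu)=\mathbb E(\widehat\mu-\mu)^2$. Unless stated otherwise, we condition on the population predictors $\boldsymbol X$, which are arbitrary.

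**(H1)** $\min_k\pi_k\ge\lambda>0$ and $N\max_{k\ne\ell}|\pi_{k\ell}-\pi_k\pi_\ell|\le\Lambda$.

**(H2)** The vector $\boldsymbol I$ and the variables $y_1,\dots,y_N,r_1,\dots,r_N$ are mutually independent. Moreover, $0\le y_k\le1$, $\mathbb Ey_k=m(\mathbf x_k)$ and $\mathbb P(r_k=1)=\rho_k$.

**(H3)** For a constant $\rho_0\in(0,1]$, the fraction $\theta=\theta(\rho_0)$ of units with $\rho_k<\rho_0$ is at most $1/2$.

Assumption (H1) follows from the design conditions of DGH. After rescaling, (H2) holds for bounded i.i.d. data that are missing at random, provided that the design is non-informative: $\boldsymbol I$ is independent of $(\boldsymbol y,\boldsymbol r)$ given $\boldsymbol X$. Assumption (H3) allows response probabilities near zero. Under uniform positivity, $\theta=0$.

Throughout, $C$ denotes a constant depending only on $\lambda,\Lambda,\rho_0$, and $s\lesssim t$ means $s\le Ct$. We put $\epsilon_k=y_k-m(\mathbf x_k)$ and $\|u\|_U^2=N^{-1}\sum_{k\in U}u_k^2$.

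## 3 Regression tree imputation

A tree is grown on a training list, which in this section is $S_r$. Let $P_*$ denote the average over that list. Let $\mathrm{Cov}_A$ denote covariance over the training points in a node $A$. If the split $\{x_j<z\}$ sends a proportion $q\in(0,1)$ of these points to the left, it reduces the within-node variance by

$$\Delta(A,j,z)=\frac{\mathrm{Cov}_A(\mathbb 1_{x_j<z},\,y)^2}{q(1-q)}. \tag{3}$$

Put $\Delta_j(A)=\max_z\Delta(A,j,z)$, with $\Delta_j(A)=0$ if $x_j$ admits no split.

At each level, CART gives every node a split of largest gain. Ties may be broken by any rule. A node with no available split passes unchanged to the next level. After $d$ levels, the leaf means define the predictor $\widehat m_d$, with imputed estimator $\widehat\mu_d$ and training error $R_d=P_*(y-\widehat m_d)^2$.

For an additive function $g(\mathbf x)=\sum_jg_j(x_j)$, let $v_j$ be the total variation of $g_j$ over the range of the $j$th predictor, and let $\|g\|_{TV}=\sum_jv_j$. The following inequality is essentially contained in Klusowski and Tian (2024).

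**Proposition 3.1.** *For every additive $h$ and every $d\ge0$,*

$$\big(P_*[h(y-\widehat m_d)]\big)^2\le\tfrac14\|h\|_{TV}^2\,(R_d-R_{d+1}).$$

They apply it with $h$ close to $m$. We also apply it with $h$ close to the weighted nonresponse odds

$$w_k=\frac{1-\rho_k}{c_k\pi_k\max(\rho_k,\rho_0)}. \tag{4}$$

For $u\in\mathbb R^U$ and $K\ge1$, define

$$\mathcal E_K(u)=\inf_{g\text{ additive}}\Big\{\|u-g\|_U^2+\frac{V(g)^2}{K}\Big\},\qquad \delta_K=\frac{2^K}{a}\log\Big\{2ep\Big(1+\frac a{2^K}\Big)\Big\}. \tag{5}$$

For a single tree, $c_k=1$, $V(g)=\|g\|_{TV}$ and $a=N$. Section 4 gives the general values.

Finally, let $\mathcal D_K=\{\lceil K/2\rceil,\dots,K\}$. The *least-gain depth* $\widehat K$ minimizes $R_d-R_{d+1}$ over $d\in\mathcal D_K$. It is computed from the respondents alone.

**Result 3.1.** *Assume (H1)–(H3) and let $K\ge1$.*

*(i) At the fixed depth $K$,*

$$\mathrm{MSE}(\widehat\mu_K)\le C\{\mathcal E_K(m)+\delta_K\}+2\theta^2/\lambda^2. \tag{6}$$

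*(ii) Both $\mathrm{MSE}(\widehat\mu_{\widehat K})$ and the average of $\mathrm{MSE}(\widehat\mu_d)$ over $d\in\mathcal D_K$ are at most*

$$C\{\mathcal E_K(m)\,\mathcal E_K(w)+\delta_K\}+2\theta^2/\lambda^2. \tag{7}$$

*(iii) If $\theta=0$ and $w$ is additive, then, for every $m$,*

$$\sum_{d=0}^K\mathrm{MSE}(\widehat\mu_d)\le C\{V(w)^2+\delta_K\}. \tag{8}$$

Taking $g=0$ in (5) shows that both factors in (7) are bounded. Their product therefore vanishes as soon as either factor does. By (8), at most $C\{V(w)^2+\delta_K\}/\eta$ depths $d\le K$ have mean squared error above $\eta$.

Under equal inclusion probabilities and $\theta=0$, the vector $w$ is additive exactly when $1/\rho$ is. Examples are uniform response within classes coded by a predictor, response depending on one unknown predictor, and the inverse-linear response model.

## 4 From trees to forests

### 4.1 Random forest imputation

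Fix an integer $1\le a\le N$. Each of the $B$ trees has its own training list of $a_r=\min(a,n_r)$ respondents, drawn without reference to the $y$-values in one of two ways:

- uniformly without replacement, in which case $c_k=1$;
- with replacement, with probabilities proportional to fixed numbers $c_k\in[1,1/\lambda]$.

Breiman's bootstrap is the second scheme with $a=N$ and $c_k=1$. The choice $c_k=1/\pi_k$ removes the design from (4).

At each level, every node draws a fresh, uniformly distributed set $\mathcal M$ of $p_0$ predictors and takes the best split among them. If they admit no split, the node passes to the next level. The forest estimator $\widehat\mu^{(B)}_d$ is (2) with $f$ the average of the $B$ trees of depth $d$. From now on,

$$V(g)^2=\Big(\sum_jv_j\Big)^2+\Big(\frac p{p_0}-1\Big)\sum_jv_j^2\ \le\ \frac p{p_0}\|g\|_{TV}^2. \tag{9}$$

Given the training list and the first $d$ levels of a tree, the expectation of $R_d-R_{d+1}$ is

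$$G_d=\sum_AP_*(A)\,\mathbb E_{\mathcal M}\max_{j\in\mathcal M}\Delta_j(A),$$

where $A$ runs over the nodes at level $d$.

**Proposition 4.1.** *For every additive $h$ and every $d\ge0$, each tree satisfies*

$$\big(P_*[h(y-\widehat m_d)]\big)^2\le\tfrac14V(h)^2G_d .$$

### 4.2 Double robustness of random forest imputed estimators

Let $\widetilde\mu^{(B)}_K$ be the forest estimator in which each tree has its own depth in $\mathcal D_K$. That depth is either drawn uniformly and independently, or chosen to minimize $G_d$. Random depths were proposed for prediction by Krabel et al. (2020). The following is our main result.

**Result 4.1.** *Assume (H1)–(H3). Let $K\ge1$, $B\ge1$ and $1\le p_0\le p$, and use either resampling scheme. Define $\mathcal E_K$ by (5) and (9).*

*(i) The bound (6) holds for $\widehat\mu_K^{(B)}$.*

*(ii) Under either depth rule,*

$$\max\Big\{\mathrm{MSE}\big(\widetilde\mu^{(B)}_K\big),\ \frac1{|\mathcal D_K|}\sum_{d\in\mathcal D_K}\mathrm{MSE}\big(\widehat\mu_d^{(B)}\big)\Big\}\le C\{\mathcal E_K(m)\,\mathcal E_K(w)+\delta_K\}+\frac{2\theta^2}{\lambda^2}.$$

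*(iii) If $\theta=0$ and $w$ is additive, then (8) holds for the estimators $\widehat\mu_d^{(B)}$.*

Result 3.1 is the case $B=1$, $p_0=p$, $a=N$, without replacement.

Now consider a sequence of populations indexed by $v$. Everything except $\lambda$ and $\Lambda$ may depend on $v$. In the next statement $\boldsymbol X$ may be random, and expectations include it.

**Corollary 4.1.** *Assume that (H1) and (H2) hold given $\boldsymbol X$, and that $2^K\log(2p)/a\to0$.*

*(a) If $\mathbb E\,\mathcal E_K(m)\to0$ and $\lim_{t\downarrow0}\limsup_v\mathbb E\,\theta(t)=0$, then $\widehat\mu_K^{(B)}$ and $\widetilde\mu_K^{(B)}$ are mean square consistent.*

*(b) If all $\rho_k\ge\rho_0$ for a fixed $\rho_0>0$ and $\mathbb E\,\mathcal E_K(w)\to0$, then $\widetilde\mu_K^{(B)}$ is mean square consistent for every sequence of regression functions.*

When the $\rho_k$ have a common law that does not change with $v$, the condition on $\theta$ is ordinary positivity. By (9), part (a) then contains Result 4.2 of DGH.

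It also contains their Result 3.1, subject to one correction. The manuscript states that result under $\|m\|_{TV}/K\to0$, whereas the bound of Klusowski and Tian used in its proof needs $\|m\|_{TV}/\sqrt K\to0$. Proposition 5.1(c) shows that the square root is necessary.

## 5 Lower bounds

Our examples share one form. Take a law $Q$ with finite support and a function $o>0$ with $Qo=1$. Let the units be i.i.d. with

$$\mathbf x\sim\tfrac12(1+o)Q,\qquad \rho=\frac1{1+o},\qquad y=m(\mathbf x), \tag{10}$$

and use Bernoulli sampling with $\pi_k=1/2$ and $c_k=1$. The predictors of respondents then have law $Q$, those of nonrespondents have law $oQ$, and $w=2o$. In this section, probabilities include the randomness of $\boldsymbol X$.

**Result 5.1.** *There are absolute constants $\kappa,C>0$ with the following property. Let $K\ge1$, $p\ge24K$, $1\le p_0\le p$ and $V_1,V_2>0$, and put*

$$b=\kappa\min\big(1,V_1/\sqrt K\big)\min\big(1,V_2/\sqrt K\big).$$

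*There is a model (10) with $\rho\ge2/5$ and with $m,w$ linear, $V(m)\le V_1$ and $V(w)\le V_2$, in which every forest of axis-parallel trees of depth at most $K$ satisfies*

$$\mu-\widehat\mu\ge b-\Xi\quad\text{for some }\Xi\ge0\text{ with }\mathbb E\,\Xi^2\le C\delta_K .$$

*The trees use the training lists of Section 4 and predict by leaf means, but their splitting and stopping rules are arbitrary. In particular, $\mathrm{MSE}(\widehat\mu)\ge b^2/2-C\delta_K$.*

On this class of models, $\mathcal E_K(m)\mathcal E_K(w)\lesssim b^2$. Thus Result 4.1(ii) has the exact worst-case order whenever $\delta_K=o(b^2)$, and no other splitting rule improves that order.

The case $V_1=\sqrt K$, $V_2=1$ separates imputation from prediction. The proof shows that the prediction error of every such forest stays bounded away from zero, yet Result 4.1 gives $\mathrm{MSE}(\widetilde\mu^{(B)}_K)\lesssim K^{-1}+\delta_K$. Corollary 4.1(b) therefore cannot be deduced from consistency of the predictions.

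**Proposition 5.1.** *Consider the single tree of Section 3 in models of the form (10), with $K$ fixed and $N\to\infty$.*

*(a) Suppose that $o$ is not additive on the support of $Q$. There is $\eta>0$ such that, for every $K$, after $K$ independent binary predictors are appended, some $m$ gives $\mu-\widehat\mu_d\to\eta$ in probability for all $d\le K$.*

*(b) For every $K\ge3$, there is a model with $\rho\ge2/5$ and $w$ additive, $\|w\|_{TV}\le2$, in which $\mu-\widehat\mu_K\to1/96$ in probability.*

*(c) For every $K\ge1$, there is a model with $\rho\ge2/5$ in which $m:[0,1]^p\to[0,1]$ is a smooth function of one predictor, $\|m\|_{TV}\le36\sqrt K$, and $\mathbb P(\mu-\widehat\mu_K\ge1/25)\to1$.*

Letting $N$ grow fast enough with $K$ turns each example into an inconsistent sequence with $\delta_K\to0$. By (a), protection against every $m$ is limited to additive odds. By (b), the exceptional depths allowed by (8) do occur.

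## 6 Choice of hyper-parameters

### 6.1 Choice of $K$

Suppose that $\theta=0$ and $\log p\le a^{1/4}$, and take $K=\lfloor\frac12\log_2a\rfloor$. Then $\delta_K\lesssim a^{-1/4}$. The mean squared error of $\widetilde\mu_K^{(B)}$ is $O(1/\log a)$ if one of $m,w$ is additive with bounded $V$, and $O(1/\log^2a)$ if both are.

### 6.2 Choice of $p_0$ and $B$

In (9), the factor $p/p_0$ multiplies only $\sum_jv_j^2$. For example, $m(\mathbf x)=p^{-1}\sum_jx_j$ on the unit cube has $V(m)^2\le2$ for every $p_0$, however the predictors are correlated. With $p_0\approx\sqrt p$, condition (1) would instead require $p=o(K^2)$. The bounds favor a large $p_0$ when a few predictors drive the outcome or the response. They hold uniformly in $B$.

## 7 Final remarks

Greedy trees protect the imputed mean under an additive response model, even when they fail to learn the regression function. Logistic response models receive only partial protection. If $w$ is proportional to $e^h$, with $h$ additive and $|h|\le1$, then $|e^h-1-h|\le h^2$ gives $\mathcal E_K(w)\lesssim\|h^2\|_U^2+V(h)^2/K$.

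Double robustness does not bring root-$N$ inference. In Result 5.1, take $V_1=V_2=1$, $a=N$, $K=\lfloor\frac12\log_2N\rfloor$ and $p=24K$. The error then exceeds a multiple of $1/\log N$ with probability tending to one. Intervals of length $O_{\mathbb P}(N^{-1/2})$ around the estimator have limiting coverage zero.

Our bounds say nothing about fully grown trees, for which $\delta_K$ does not vanish.

## References

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., and Nakkiran, P. (2023). Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *The Annals of Statistics*, 50:3415–3438.

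Dagdoug, M., Goga, C., and Haziza, D. (2025). Statistical inference in the presence of imputed survey data through regression trees and random forests. *Scandinavian Journal of Statistics*. Statements and numbering are quoted from the manuscript version.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, 119(4).

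Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119. arXiv:2104.13881.

Kott, P. S. (1994). A note on handling nonresponse in sample surveys. *Journal of the American Statistical Association*, 89:693–696.

Krabel, T. M., Tran, T. N. T., Groll, A., Horn, D., and Jentsch, C. (2020). Random boosting and random² forests: a random tree depth injection approach. arXiv preprint.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 22:544–559.

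Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *The Annals of Statistics*, 43:1716–1741.

## A Appendix

We first prove three preliminary results, valid for every $K\ge0$. Let $\mathcal T$ be the set of partitions given by axis-parallel trees of depth at most $K+1$. Let $\mathcal F$ be the class of $[0,1]$-valued functions that are constant on the cells of some member of $\mathcal T$.

Put $L(t)=2^K\log\{2ep(1+t/2^K)\}$ and $\delta=\delta_K=L(a)/a$. The function $L(t)$ increases and $L(t)/t$ decreases. Also, $(1+K^2)/a\lesssim\delta$.

**Lemma A.1.** *Fix $t$ points $\mathbf x_i$, repetitions allowed, and at most five vectors $\phi\in\mathbb R^t$. For $\mathcal P\in\mathcal T$, let $\mathcal H_{\mathcal P}$ be the span of the vectors $(\phi_i\mathbb 1_{\mathbf x_i\in A})_{i\le t}$ with $A\in\mathcal P$. Let $\xi_1,\dots,\xi_t$ be independent and centered, with $|\xi_i|\le1$. There is a random variable $\Gamma$ with $\mathbb E\Gamma\lesssim L(t)$ such that*

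$$\Big(\sum_i\xi_iu_i\Big)^2\le\Gamma\sum_iu_i^2\qquad\text{for all }u\in\bigcup_{\mathcal P}\mathcal H_{\mathcal P}.$$

*Proof.* Complete each tree to $T=2^{K+1}$ leaves by adding splits with an empty child. Within a node, the sets $\{x_j<z\}$ are nested in $z$. The splitting coordinates and the $T$ leaf counts therefore determine, from the root down, how the points are allocated. Hence the number of distinct spaces is at most

$$p^T\binom{t+T}{T}\le\{ep(1+t/T)\}^T.$$

Let $\Pi$ be the orthogonal projection on one of them, and let $\gamma$ be an independent standard normal vector. By Hoeffding's lemma,

$$\mathbb Ee^{|\Pi\xi|^2/4}=\mathbb Ee^{\langle\xi,\Pi\gamma\rangle/\sqrt2}\le\mathbb Ee^{|\Pi\gamma|^2/4}\le2^{5T/2}.$$

Take $\Gamma=\max_\Pi|\Pi\xi|^2$. Summing over the spaces and applying Jensen's inequality gives $\mathbb E\Gamma\le4T\log\{ep(1+t/T)\}+10T\log2\lesssim L(t)$. ∎

**The respondent set.** Let $\Omega=\{n_r\ge\lambda\rho_0N/4\}$, and write $\mathbb E_\Omega[\cdot]=\mathbb E[\mathbb 1_\Omega\,\cdot\,]$. We have $\mathbb En_r\ge\lambda\rho_0N/2$ and $\mathbb V(n_r)\le(1+\Lambda)N$, so $\mathbb P(\Omega^c)\lesssim1/N$. All estimation errors are at most $1/\lambda$ in absolute value. Thus $\Omega^c$ contributes $O(\delta)$ to any mean squared error.

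Let $C_r=\sum_{k\in S_r}c_k\le N/\lambda$, and let $P_r$ give mass $c_k/C_r$ to each respondent. On $\Omega$,

$$a_r\gtrsim a,\qquad \frac{L(a_r)}{a_r}+\frac{L(n_r)}{n_r}\lesssim\delta,\qquad P_ru^2\lesssim\|u\|_U^2. \tag{11}$$

**The training list.** Given the data, $P_*$ has mean $P_r$. When bounding the expectation of a convex function of $P_*$, we may assume that the list is drawn with replacement. This is the comparison of Hoeffding (1963), and it has a short proof. Draw an i.i.d. uniform sequence from $S_r$, and let $s$ be the set of its first $a_r$ distinct values. Given $s$, each of the first $a_r$ draws is uniform on $s$, so Jensen's inequality applies.

In particular, given the data, and for any class of functions $\psi$,

$$\mathbb V(P_*u)\le\frac{\max_ku_k^2}{a_r},\qquad \mathbb E\sup_\psi|(P_*-P_r)\psi|^2\le4\,\mathbb E\sup_\psi\Big|\frac1{a_r}\sum_i\tau_i\psi_i\Big|^2. \tag{12}$$

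The second bound is the standard symmetrization inequality. In it, $i$ runs over draws with replacement and the $\tau_i$ are independent fair signs.

**Result A.1.** *There is $\Xi_0\ge0$ with $\mathbb E_\Omega\Xi_0^2\lesssim\delta$ such that, on $\Omega$ and simultaneously for all $f\in\mathcal F$,*

$$\Big|\widehat\mu_f-\mu+\frac{C_r}NP_*[w(y-f)]\Big|\le\Xi_0+\frac\theta\lambda .$$

*Proof.* By (H1), the estimator $\widehat\mu_\pi=N^{-1}\sum_Sy_k/\pi_k$ has mean squared error $O(1/N)$. Moreover,

$$\widehat\mu_f-\widehat\mu_\pi=\frac1N\sum_{k\in S}\frac{1-r_k}{\pi_k}\{f(\mathbf x_k)-y_k\}.$$

Write $(1-r_k)/\pi_k=b_k+\zeta_k+r_kc_kw_k$, where

$$b_k=\frac{1-\rho_k}{\pi_k}-\rho_kc_kw_k,\qquad \zeta_k=(\rho_k-r_k)\Big(\frac1{\pi_k}+c_kw_k\Big).$$

Since $0\le b_k\le\mathbb 1_{\rho_k<\rho_0}/\lambda$, the terms $b_k$ contribute at most $\theta/\lambda$.

Given $\boldsymbol I$, the $\zeta_k$ are independent, centered and bounded, and so are the $\zeta_ky_k$. Thus $N^{-1}\sum_S\zeta_ky_k$ has second moment $O(1/N)$. Lemma A.1 with $\phi=1$ gives

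$$\mathbb E\sup_f\Big|\frac1N\sum_{k\in S}\zeta_kf(\mathbf x_k)\Big|^2\lesssim \frac{L(N)}N\le\delta.$$

The remaining terms add up to $-(C_r/N)P_r[w(y-f)]$. Apply (12), then Lemma A.1 with the vectors $w$ and $wy$, and then (11). This gives $\mathbb E_\Omega\sup_f|(P_*-P_r)[w(y-f)]|^2\lesssim\delta$, which completes the proof. ∎

The next proof uses offset symmetrization, as in Liang et al. (2015).

**Lemma A.2.** *Let $Z=\sup_{f\in\mathcal F\cup\{m\}}P_*[2\epsilon(f-m)-\frac12(f-m)^2]$. Then $0\le Z\le2$ and $\mathbb E_\Omega Z\lesssim\delta$.*

*Proof.* Put $u=f-m$. The first claim follows from the choice $u=0$ and from $2\epsilon u-u^2/2\le2\epsilon^2$. With $\psi=2\epsilon u-\frac38u^2$,

$$P_*\big(2\epsilon u-\tfrac12u^2\big)=\big\{(P_*-P_r)\psi-\tfrac18(P_*+P_r)u^2\big\}+P_r\big(2\epsilon u-\tfrac14u^2\big).$$

For the last term, condition on $(\boldsymbol I,\boldsymbol r)$. Apply Lemma A.1 with $\xi_k=\lambda c_k\epsilon_k$ and the vectors $1,m$. Since $c_k\ge1$, the term is at most

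$$\frac1{C_r}\sup_{s\ge0}\Big(\frac{2\sqrt\Gamma\,s}\lambda-\frac{s^2}4\Big)\le\frac{4\Gamma}{\lambda^2n_r}.$$

The supremum of the term in braces is convex in $P_*$, so we condition on the data and draw with replacement. By Jensen's inequality, replacing $P_r$ by an independent copy $P_*'$ of $P_*$ can only increase its expectation. Exchanging the $i$th draws of the two lists leaves $(P_*+P_*')u^2$ unchanged. The expected supremum is therefore at most

$$\frac2{a_r}\,\mathbb E\sup_f\sum_i\big(\tau_i\psi_i-\tfrac18u_i^2\big).$$

Apply Lemma A.1 with the vectors $1,m,m^2,\epsilon,\epsilon m$, and call the resulting variable $\Gamma'$. Since $|\psi|\le3|u|$, the last supremum is at most $\sup_s(3\sqrt{\Gamma'}s-s^2/8)=18\Gamma'$. Now use (11). ∎

### A.1 Proof of Propositions 3.1 and 4.1

Let $t_1<t_2<\cdots$ be the training values of $x_j$ in a node $A$. On these values,

$$h_j(x_j)=h_j(t_1)+\sum_l\{h_j(t_{l+1})-h_j(t_l)\}\mathbb 1_{x_j>t_l}.$$

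By (3), each indicator has covariance with $y$ at most $\frac12\Delta_j(A)^{1/2}$ in absolute value. Hence

$$2|\mathrm{Cov}_A(h,y)|\le\sum_jv_j\Delta_j(A)^{1/2}=\frac p{p_0}\,\mathbb E_{\mathcal M}\sum_{j\in\mathcal M}v_j\Delta_j(A)^{1/2}.$$

One predictor belongs to $\mathcal M$ with probability $p_0/p$, and two distinct predictors with probability at most $(p_0/p)^2$. It follows that $(p/p_0)^2\,\mathbb E_{\mathcal M}(\sum_{j\in\mathcal M}v_j)^2\le V(h)^2$. The Cauchy–Schwarz inequality now gives

$$4\,\mathrm{Cov}_A(h,y)^2\le V(h)^2\,\mathbb E_{\mathcal M}\max_{j\in\mathcal M}\Delta_j(A).$$

Since $P_*[h(y-\widehat m_d)]=\sum_AP_*(A)\mathrm{Cov}_A(h,y)$, Jensen's inequality proves Proposition 4.1. Proposition 3.1 is the case $p_0=p$. ∎

### A.2 Proof of Results 3.1 and 4.1

A forest estimator is an average of tree estimators, so by convexity it suffices to treat one tree. By Result A.1, every depth $d\le K$, even a data-dependent one, satisfies

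$$\mathrm{MSE}(\widehat\mu_d)\le C\Big\{\mathbb E_\Omega\big(P_*[w(y-\widehat m_d)]\big)^2+\delta\Big\}+\frac{2\theta^2}{\lambda^2}. \tag{13}$$

*Step 1: the approximating functions.* Fix additive $g$ and $h$, and put

$$\alpha=\|m-g\|_U^2+V(g)^2/K,\qquad\beta=\|w-h\|_U^2+V(h)^2/K.$$

We prove the bounds with $\alpha,\beta$ in place of $\mathcal E_K(m),\mathcal E_K(w)$. By comparison with the zero function, we may assume that $\alpha\le1$ and $\beta\le(\lambda\rho_0)^{-2}$.

Then $|m-g|\le1$ at some unit, and $g$ oscillates by at most $V(g)\le\sqrt K$ over $U$. Thus $(m-g)^2\lesssim K$ on $U$. In the same way, $(w-h)^2\lesssim K$.

Put $Y_1=P_*(m-g)^2$ and $Y_2=P_*(w-h)^2$, and let $\bar Y_1,\bar Y_2$ be their means given $(\boldsymbol I,\boldsymbol r)$. By (11) and (12), on $\Omega$,

$$\bar Y_1\lesssim\alpha,\qquad\bar Y_2\lesssim\beta,\qquad\mathbb V(Y_i\mid\boldsymbol I,\boldsymbol r)\lesssim K^2/a\lesssim\delta. \tag{14}$$

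For $u=w$ or $u=w-h$, independence of the errors and (12) also give

$$\mathbb E_\Omega(P_*[u\epsilon])^2\lesssim K/N+K/a\lesssim\delta. \tag{15}$$

*Step 2: the training error.* This is the recursion of Klusowski and Tian (2024), with $V$ as the norm. Let $e_d=R_d-P_*(y-g)^2$. The residuals are orthogonal to $\widehat m_d$, so

$$2P_*[g(y-\widehat m_d)]=2P_*[(g-\widehat m_d)(y-\widehat m_d)]=e_d+P_*(g-\widehat m_d)^2\ge e_d.$$

Proposition 4.1 gives $(e_d^+)^2\le V(g)^2G_d$. Let $\bar e_d$ be the mean of $e_d$ over the randomization of the splits. This sequence is nonincreasing, and by Jensen's inequality

$$(\bar e_d^{\,+})^2\le V(g)^2(\bar e_d-\bar e_{d+1}).$$

If $\bar e_d>0$, it follows that $1/\bar e_{j+1}-1/\bar e_j\ge V(g)^{-2}$ for all $j<d$. Hence $\bar e_d\le V(g)^2/d$ for every $d\ge1$. In particular, $\bar e_{d_0}\le2\alpha$ for $d_0=\lceil K/2\rceil$.

*Step 3: the gain remaining after depth $d_0$.* Put $H_d=R_d-P_*\epsilon^2+Z$. This is nonincreasing in $d$. For $d\le K+1$, the definition of $Z$ gives

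$$H_d=P_*(\widehat m_d-m)^2-2P_*[\epsilon(\widehat m_d-m)]+Z\ge\tfrac12P_*(\widehat m_d-m)^2\ge0. \tag{16}$$

Let $\mathcal G$ be generated by $\boldsymbol I$, $\boldsymbol r$ and the labels of the units in the training list. The variables $Y_1,Y_2$ are $\mathcal G$-measurable, and the errors are centered given $\mathcal G$. Since

$$H_{d_0}=e_{d_0}+Y_1+2P_*[\epsilon(m-g)]+Z,$$

Step 2 yields $\mathbb E[H_{d_0}\mid\mathcal G]\le2\alpha+Y_1+\mathbb E[Z\mid\mathcal G]$.

By (14), $\mathbb E_\Omega[Y_1Y_2]\lesssim\alpha\beta+\delta$. Also, $Y_2Z\le\bar Y_2Z+(Y_2-\bar Y_2)^2+Z^2/4$ and $Z^2\le2Z$. Thus (14) and Lemma A.2 give $\mathbb E_\Omega[Y_2Z]\lesssim\delta$. We conclude that

$$\mathbb E_\Omega H_{d_0}\lesssim\alpha+\delta,\qquad\mathbb E_\Omega[Y_2H_{d_0}]\lesssim\alpha\beta+\delta. \tag{17}$$

The expected gains telescope:

$$\sum_{d\in\mathcal D_K}\mathbb E_\Omega G_d=\mathbb E_\Omega[H_{d_0}-H_{K+1}]\le\mathbb E_\Omega H_{d_0}\lesssim\alpha+\delta. \tag{18}$$

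*Step 4: conclusion.* Since $w$ is bounded, (16) gives

$$\big(P_*[w(y-\widehat m_K)]\big)^2\lesssim H_{d_0}+(P_*[w\epsilon])^2.$$

Part (i) follows from (13), (15) and (17).

For (ii), use the decomposition

$$w(y-\widehat m_d)=h(y-\widehat m_d)+(w-h)(m-\widehat m_d)+(w-h)\epsilon .$$

Apply Proposition 4.1 to the first term. Apply the Cauchy–Schwarz inequality and (16) to the second. Simultaneously for all $d\in\mathcal D_K$,

$$\big(P_*[w(y-\widehat m_d)]\big)^2\le3\Big\{\tfrac14K\beta\,G_d+2Y_2H_{d_0}+\big(P_*[(w-h)\epsilon]\big)^2\Big\}. \tag{19}$$

We have $|\mathcal D_K|\ge K/2$. Whether $d$ is uniform on $\mathcal D_K$ or minimizes $G_d$ there, (18) gives $K\,\mathbb E_\Omega G_d\lesssim\alpha+\delta$. By (15) and (17), the expectation of (19) on $\Omega$ is then $O(\alpha\beta+\delta)$. With (13), this proves (ii), because the mean squared error of one tree at a uniform depth is the average over depths.

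For (iii), apply (13) with $K$ replaced by $d$, and Proposition 4.1 with $h=w$. This gives

$$\mathrm{MSE}(\widehat\mu_d)\lesssim V(w)^2\,\mathbb E_\Omega G_d+\delta_d.$$

Now sum over $d\le K$, using $\sum_d\mathbb E_\Omega G_d\le\mathbb E_\Omega R_0\le1/4$ and $\delta_d\le2^{d-K}(1+K-d)\delta_K$. ∎

### A.3 Proof of Corollary 4.1

With $s=2^K/a$, we have $\delta_K=s\log(2ep)+s\log(1+1/s)\to0$. Part (b) follows by integrating Result 4.1(ii) over $\boldsymbol X$ and using $\mathcal E_K(m)\le1$.

For (a), fix $t\in(0,1]$ and apply Result 4.1 with $\rho_0=t$ on the event $\{\theta(t)\le1/2\}$. Here $\mathcal E_K(w)\le(\lambda t)^{-2}$. The complementary event has probability at most $2\,\mathbb E\theta(t)$. For either estimator, it follows that

$$\limsup_v\mathrm{MSE}\le4\lambda^{-2}\limsup_v\mathbb E\,\theta(t).$$

Let $t\downarrow0$. ∎

### A.4 Proof of Result 5.1

*The model.* Put $s=2\lfloor p/2\rfloor\ge24K$ and $\ell=\lfloor s/(24\sqrt K)\rfloor\ge1$. To define $Q$, draw a fair sign $\sigma$. Then draw $(x_1,\dots,x_s)$ uniformly among the binary vectors with $s/2+\sigma\ell$ ones. Any remaining coordinate is zero.

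On the support of $Q$, the sign $\sigma=(\sum_{j\le s}x_j-s/2)/\ell$ is a linear function of $\mathbf x$. Since $s/\ell\le48\sqrt K$,

$$V(\sigma)^2\le(s/\ell)^2(1+p/s)\le84^2K.$$

Let $t_i=\min(1,V_i/\sqrt K)/168$, and set $m=\frac12+t_1\sigma$ and $o=1+t_2\sigma$. The required bounds on $\rho$, $V(m)$ and $V(w)$ hold.

*Shallow trees cannot learn $\sigma$.* We claim that

$$Q(\sigma\varphi)\le1/4 \tag{20}$$

for every tree function $\varphi$ of depth at most $K$ with $|\varphi|\le1$. Such a function is determined by reading, adaptively, $K$ distinct coordinates among the first $s$.

Suppose that $i<K$ readings have shown $u$ ones. Given $\sigma$, the next reading is one with probability $q_\sigma=(s/2+\sigma\ell-u)/(s-i)$. Since $\ell,K\le s/24$, both $q_-$ and $1-q_-$ are at least $s/\{4(s-i)\}$. The Kullback–Leibler divergence for this reading is therefore at most

$$\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{64\ell^2}{s^2}\le\frac1{9K}.$$

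By the chain rule and Pinsker's inequality, the laws of the $K$ readings under $\sigma=\pm1$ are within total variation distance $1/\sqrt{18}<1/4$. This proves (20).

*The bias.* A fitted tree equals $\widehat m=\frac12+t_1\varphi$, where $\varphi$ is the leaf mean of $\sigma$ on the training list. Since $P_*(\sigma-\varphi)=0$,

$$P_*[w(y-\widehat m)]=2t_1t_2\{1-P_*(\sigma\varphi)\}\ge2t_1t_2\big(\tfrac34-\Xi_1\big).$$

Here $\Xi_1$ is the supremum of $|(P_*-Q)(\sigma\varphi)|$ over the functions in (20).

Given $(\boldsymbol I,\boldsymbol r)$, the respondents' predictors are i.i.d. with law $Q$. Apply symmetrization and Lemma A.1, with the vector $\sigma$, once to $P_*-P_r$ and once to $P_r-Q$. This gives $\mathbb E_\Omega\Xi_1^2\lesssim\delta$.

On $\Omega$ we have $1/20\le C_r/N\le1$. By Result A.1, each tree therefore satisfies

$$\mu-\widehat\mu_{\widehat m}\ge\tfrac3{40}t_1t_2-\Xi_0-\Xi_1 .$$

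Take $b=3t_1t_2/40$. Let $\Xi$ be the average of $\Xi_0+\Xi_1$ over the trees on $\Omega$, and let $\Xi=3$ on $\Omega^c$. This proves the first assertion. The second follows from $b^2\le2(\widehat\mu-\mu)^2+2\Xi^2$.

Finally, (20) is preserved by averaging. Every forest predictor $\frac12+t_1\bar\varphi$ thus has squared $L^2(Q)$ error $t_1^2Q(\sigma-\bar\varphi)^2\ge t_1^2/2$, as claimed in Section 5. ∎

### A.5 Proof of Proposition 5.1

Viewed as subsets of the finite support of $Q$, nodes and splits are finite in number. The empirical frequencies converge. Hence, with probability tending to one, every support point occurs among the respondents and every CART split maximizes the gain computed under $Q$. Moreover,

$$\mu-\widehat\mu_d=\tfrac12\sum_AQ(A)\,\mathrm{Cov}_Q(o,m\mid A)+o_{\mathbb P}(1), \tag{21}$$

where $A$ runs over the leaves. It thus suffices to examine trees that are greedy for $Q$. Sign-valued predictors below may be recoded as $0$ and $1$.

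**(a)** Let $u\ne0$ be the residual of $o$ after $L^2(Q)$ projection on the additive functions. Append independent fair signs $z_1,\dots,z_K$, and put

$$m=\frac12+\frac14\Big(\frac u{\max|u|}+\frac1K\sum_jz_j\Big).$$

Consider a node defined by some of the $z_j$. Splits on the original predictors have zero gain, because $u$ is orthogonal to every function of one predictor. An unused $z_j$ has positive gain. The first $K$ levels therefore use only the $z_j$. By (21), the limit is $\eta=Q(u^2)/(8\max|u|)$.

**(b)** Under $Q$, let $z_1,\dots,z_{K-2},u_1,u_2,u_3$ be independent fair signs, and let $\chi=\prod_jz_j$. Put $o=1+u_2/2$ and

$$m=\frac12+\frac1{12}\Big\{\frac1K\sum_jz_j+2\chi u_1+\chi u_2+(1+\chi)u_1u_3\Big\}.$$

The gain of an unused sign $x$ in a node $A$ is $Q(mx\mid A)^2$. While some $z_j$ is unused, only the unused $z_j$ have positive gain. They therefore fill the first $K-2$ levels.

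At that point the gains of $u_1,u_2,u_3$ are in the ratio $4:1:0$, so level $K-1$ uses $u_1$. Level $K$ uses $u_3$ if $\chi=1$, and $u_2$ if $\chi=-1$. The covariance in (21) is $1/24$ on leaves with $\chi=1$ and zero on the others. The limit is $1/96$.

**(c)** Let $M=\lceil17\sqrt K\rceil$. For $1\le i\le M$, put $l_i=\min(i,M+1-i)$, and let $D=\sum_il_i\ge M^2/4$. Under $Q$, draw independently an index $i$ with probability $l_i/D$, a fair sign $\sigma$, and signs $\xi_1,\dots,\xi_K$ with mean $\gamma=6/M$. The predictors are

$$x_1=\frac{2i-\mathbb 1_{\sigma=-1}}{2M},\qquad z_j=\sigma\xi_j\quad(j\le K).$$

Let $m=\{1+\cos(2\pi Mx_1)\}/2$ and $o=1+\sigma/2$. Then $m=(1+\sigma)/2$ on the support, and $\|m\|_{TV}\le2M\le36\sqrt K$. Rescaling the outcome does not affect the splits, so we compute gains for the outcome $\sigma$.

Consider a node defined by fewer than $K$ of the $z_j$, in which $\sigma$ has mean $t\in[-\frac12,\frac12]$. An unused $z_j$ has gain

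$$\frac{\gamma^2(1-t^2)^2}{1-\gamma^2t^2}\in\Big[\frac{9\gamma^2}{16},\ \gamma^2\Big].$$

A split on $x_1$ has zero gain unless it separates the two points that share an index $i$. In that case its covariance with $\sigma$ is at most $l_i/(2D)$ in absolute value, and each side has conditional mass at least $l_i^2/(8D)$. By (3), its gain is at most $4/D\le16/M^2<9\gamma^2/16$. The node is therefore split on some $z_j$.

Follow the path of a point drawn from $Q$. The node means of $\sigma$ form a martingale started at zero. Stop it at depth $K$, or when it first leaves $[-\frac12,\frac12]$. The conditional variances of its increments are the gains, so its second moment is at most $K\gamma^2<1/8$. By Chebyshev's inequality, it leaves the interval with probability at most $1/2$.

Hence $\sum_AQ(A)\mathbb V_Q(\sigma\mid A)\ge3/8$. Since $\mathrm{Cov}_Q(o,m\mid A)=\mathbb V_Q(\sigma\mid A)/4$, the leading term of (21) is at least $3/64>1/25$. ∎
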